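\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem*{kam}{KAM theorem}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mf}[1]{\mathsf{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}

\title[Langevin dynamics in periodic potentials at low friction]{Mobility and acceleration of underdamped Langevin dynamics in periodic potentials at low friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $D_\gamma$ be the effective diffusion matrix of underdamped Langevin dynamics with friction $\gamma$ in a smooth periodic potential $W$ on $\RR^d$, $d\ge2$. Simulations have suggested that $D_\gamma$ grows, as $\gamma\to0$, with an anomalous exponent depending on $W$. We prove that $D_\gamma=\gamma^{-1+o(1)}$ for every $W$, and that the limit $D_*(W)=\lim_{\gamma\to0}\gamma D_\gamma$ separates dimension two from higher dimensions. For $d=2$ it is always positive definite and tends to the free value $\Id$ as $W\to0$. For $d\ge3$ it tends to \emph{zero} as $W\to0$ within a residual subset of $C^\infty$. The reason is a nonintegrability theorem in the Sobolev class, proved by an Arnold diffusion mechanism: for generic $W$ and $d\ge3$, the differential of every $H^1$ first integral is parallel to that of the energy almost everywhere on the KAM tori. Finally, a modified $L^2$ functional with two correctors shows that the accelerated rate $\sqrt m$ of a weak convex confinement, where $m$ is the Poincar\'e constant, survives every smooth periodic perturbation if $d=2$, and survives up to a factor $m^{o(1)}$ if $d\ge3$.
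\end{abstract}

\maketitle

\section{Introduction}

Consider a particle in $\RR^d$, $d\ge2$, at unit temperature, subject to a potential $U$ and to friction $\gamma>0$:
\begin{equation}\label{eq:sde}
 \mathrm dX_t=V_t\ud t,\qquad \mathrm dV_t=-\nabla U(X_t)\ud t-\gamma V_t\ud t+\sqrt{2\gamma}\ud B_t .
\end{equation}
Its generator is $\mc L=\mc L_a+\gamma\mc L_s$, with $\mc L_a=v\cdot\nabla_x-\nabla U\cdot\nabla_v$ and $\mc L_s=\Delta_v-v\cdot\nabla_v$. If $e^{-U}$ has Poincar\'e constant $m$ and $\nabla^2U\ge-K$, the dynamics relaxes in $L^2$ at a rate at least of order
\begin{equation}\label{eq:known}
 \frac{m\gamma}{(\gamma+\sqrt m+\sqrt K)^2}.
\end{equation}
This is due to Cao--Lu--Wang \cite{CLW}. Fan--Li--Lu \cite{FLL} obtained it from a shifted version of the corrector of \cite{DMS}. For convex $U$ and $\gamma=\sqrt m$ it gives the accelerated rate $\sqrt m$.

The acceleration in \eqref{eq:known} is lost once $K\gg m$. The basic example is a corrugated well,
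\begin{equation}\label{eq:Ul}
 U_\ell(x)=V(x/\ell)+W(x),\qquad \ell\ge1 .
\end{equation}
Here $V\in C^2(\RR^d)$ has Hessian bounded above and below by positive constants, and $W\in C^\infty(\TT^d)$ with $\TT=\RR/2\pi\ZZ$. Then $m\asymp\ell^{-2}$ while $K$ stays of order one, so \eqref{eq:known} gives only the diffusive rate $m$. Whether this loss is real depends on how fast the particle spreads through the periodic potential at low friction.

Take therefore $U=W$, and let $\mu_W\propto e^{-H}$ be the Gibbs measure on $\TT^d\times\RR^d$, where $H=H_W=\frac12|v|^2+W$. The effective diffusion matrix, or mobility, is the symmetric matrix given by
\begin{equation}\label{eq:D}
 e\cdot D_\gamma e=\ip{e\cdot v}{\phi_e}_{L^2(\mu_W)},\qquad -\mc L\phi_e=e\cdot v,\quad \int\phi_e\ud\mu_W=0 .
\end{equation}
Equivalently, $\mathbb E\,(e\cdot(X_t-X_0))^2\sim2t\,e\cdot D_\gamma e$ in the stationary state. For $W=0$ one has $D_\gamma=\gamma^{-1}\Id$. Our main result describes $D_\gamma$ as $\gamma\to0$. Limits in $W$ refer to the $C^\infty$ topology.

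\begin{theorem}\label{thm:mob}
For every $W\in C^\infty(\TT^d)$ the limit $D_*(W)=\lim_{\gamma\to0}\gamma D_\gamma$ exists, and $D_*\le\gamma D_\gamma\le\Id$ for all $\gamma>0$. Moreover:
\begin{enumerate}
\item[(i)] For every $\sigma>0$ there is $c>0$ such that $D_\gamma\ge c\,\gamma^{-1+\sigma}\,\Id$ for $0<\gamma\le1$.
\item[(ii)] If $d=2$, then $D_*(W)$ is positive definite, and $D_*(W)\to\Id$ as $W\to0$.
\item[(iii)] If $d\ge3$, there is a residual set $\mc G\subset C^\infty(\TT^d)$ such that $D_*(W)\to0$ as $W\to0$ in $\mc G$.
\end{enumerate}
\end{theorem}

Thus, in dimension at least three, a generic potential of very small size removes almost all of the low-friction mobility. This happens although almost all of the Gibbs measure is then carried by invariant tori on which the Hamiltonian motion is ballistic.

Part (iii) comes from a statement about Hamiltonian dynamics alone. Let $\mc I(W)$ be the space of $f\in L^2(\mu_W)$ that are invariant under the flow of $H_W$ and satisfy $\nabla_vf\in L^2(\mu_W)$. These functions lie in $H^1(\mu_W)$, by Lemma~\ref{lem:limit} below. A \emph{KAM chart} for $W$ is a triple $(\Phi,E,\mc C)$ with the following properties:
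\begin{itemize}
\item $\Phi:\TT^d\times\Omega\to\TT^d\times\RR^d$ is a smooth symplectic embedding, with $\Omega\subset\RR^d$ open, and its position component $X(\cdot,I)$ is a diffeomorphism of $\TT^d$ for each $I$;
\item $E\in C^\infty(\Omega)$ has positive definite Hessian;
\item $\mc C\subset\Omega$ is compact, and $H_W\circ\Phi-E$ vanishes to infinite order on $\TT^d\times\mc C$.
\end{itemize}
The \emph{KAM set} $\Phi(\TT^d\times\mc C)$ is a union of invariant tori with frequencies $\omega=\nabla E$. Every smooth $W$ has KAM sets of positive measure.

\begin{theorem}\label{thm:nonint}
Let $d\ge3$. There is a residual set $\mc G\subset C^\infty(\TT^d)$ such that, for every $W\in\mc G$, every $f\in\mc I(W)$ and every KAM chart for $W$,
\[
 \mathrm df\wedge\mathrm dH_W=0\qquad\text{almost everywhere on the KAM set.}
\]
\end{theorem}

For $d=2$ the conclusion fails for every smooth $W$; see the proof of Lemma~\ref{lem:Xi}.

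We return to \eqref{eq:Ul}, with Gibbs measure $\mu$. Let $\Lambda(\gamma,\ell)$ be the largest $\Lambda$ such that $\|e^{t\mc L}f\|_{L^2(\mu)}\le2e^{-\Lambda t}\|f\|_{L^2(\mu)}$ for all $t\ge0$ and all $f$ of mean zero.

\begin{theorem}\label{thm:acc}
Let $\sigma>0$, or let $\sigma=0$ and $d=2$. There are $c,C>0$ such that, for $0<\gamma\le1$ and $\ell\ge1$,
\begin{equation}\label{eq:acc}
 c\,\gamma^{\sigma}\,\frac{m\gamma}{(\gamma+\sqrt m)^2}\le\Lambda(\gamma,\ell)\le C\,\frac{m\gamma}{(\gamma+\sqrt m)^2}.
\end{equation}
Furthermore,
\begin{equation}\label{eq:accup}
 \limsup_{\ell\to\infty}\ \sup_{\gamma>0}\ \frac{\Lambda(\gamma,\ell)}{\sqrt m}\le C\,\|D_*(W)\|^{1/4}.
\end{equation}
The constant $C$ depends only on $V$ and on a bound for $\|W\|_\infty$.
\end{theorem}

The choice $\gamma\asymp\sqrt m$ therefore gives the rate $\sqrt m$ in the plane, and $m^{1/2+o(1)}$ in every dimension, however large $W$ is. For $d\ge3$, \eqref{eq:accup} and Theorem~\ref{thm:mob}(iii) rule out a bound $\sup_\gamma\Lambda\ge c\sqrt m$ with $c$ uniform on a neighborhood of $W=0$.

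Two limitations should be noted. We do not decide whether $D_*(W)$ vanishes exactly for some smooth $W$ when $d\ge3$, since Theorem~\ref{thm:nonint} gives no information off the KAM sets. Also, for large $W$ our lower bounds come from rare particles of high energy, so their constants are very small. They are compatible with other apparent exponents over an intermediate range of $\gamma$.

\subsection*{Related work}
In dimension one, and hence for separable potentials, Hairer--Pavliotis \cite{HP} proved $D_\gamma\asymp\gamma^{-1}$ and identified the limit. For nonseparable potentials in the plane, simulations \cite{CBY,BF,PSV} have suggested power laws with exponents below one. The scaling in dimension $d\ge2$ is described as unresolved in \cite{PV,PSV}. To our knowledge, the general lower bounds on $D_\gamma$ available there did not even diverge as $\gamma\to0$.

The principle that $H^1$ first integrals govern a weakly diffusive flow is well known for passive scalars \cite{BGW,CKRZ}. Lemma~\ref{lem:limit} is its kinetic counterpart. Our lower bounds use P\"oschel's form of the KAM theorem \cite{Pos}. The Lyapunov functional behind Theorem~\ref{thm:acc} is built on the correctors of \cite{FLL}. The upper bounds on $\Lambda$ use test functions for the singular value gap, as in \cite{EL}.

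Poincar\'e's nonintegrability theorem \cite{Poi} concerns integrals that are analytic in the phase variables and in the perturbation parameter, and it applies already for $d=2$. Theorem~\ref{thm:nonint} needs a different mechanism, namely the drift along resonances discovered by Arnold \cite{Arn}. We borrow the idea of a scattering map \cite{DLS}, the idea of creating instability by a flat perturbation of a normal form \cite{Dou}, and Hopf's argument from ergodic theory. Results on generic Arnold diffusion such as \cite{BKZ} construct drifting orbits. Those orbits may form a null set, so they do not constrain a Sobolev function. Transport along resonances, with and without noise, is discussed in the physics literature in \cite{Chi,Ten}.

\section{Correctors and first integrals}\label{sec:prelim}

Norms and inner products without a subscript refer to the Gibbs measure. We write $\kappa$ for the standard Gaussian measure, $\Pi_v$ for the $\kappa$-average, and $\mc L_{\rm o}=\Delta_x-\nabla U\cdot\nabla_x$. Smooth compactly supported functions form a core for $\mc L$ and for its adjoint. The computations of \cite{FLL} apply unchanged on $\TT^d\times\RR^d$. In particular $\mc L$ is invertible on mean-zero functions, so \eqref{eq:D} makes sense.

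\subsection*{The shifted corrector}
Let $\mc A=(1-\mc L_{\rm o})^{-1}(\mc L_a\Pi_v)^*$ be the corrector of \cite{FLL} with shift one. Put
\[
 \bar f=(1-\mc L_{\rm o})^{-1}\Pi_vf,\qquad \mf S(f)=\|\nabla\bar f\|^2+\|\mc L_{\rm o}\bar f\|^2 .
\]
Then $\mc A^*f=v\cdot\nabla\bar f$, $\|\mc A\|\le\frac12$ and $\Pi_vf-\bar f=-\mc L_{\rm o}\bar f$. We need the estimate of \cite{FLL} in a form that does not use the Poincar\'e constant.

\begin{lemma}\label{lem:A}
Let $U=W$ or $U=U_\ell$, and $0<\gamma\le1$. For $f\in D(\mc L)$,
\[
 \ip{\mc Lf}{\mc A^*f}\ge\tfrac12\mf S(f)-C\|\nabla_vf\|^2,\qquad |\ip{\mc Af}{\mc Lf}|\le\|\nabla_vf\|^2,
\]
where $C$ depends only on $\|W\|_{C^2}$.
\end{lemma}

\begin{proof}
Let $f_F=f-\Pi_vf$, so that $\|f_F\|\le\|\nabla_vf\|$. Integration by parts gives
\[
 \ip{\mc Lf}{v\cdot\nabla\bar f}=\mf S(f)-\ip{f_F}{(v\otimes v-\Id):\nabla^2\bar f+\gamma\,v\cdot\nabla\bar f}.
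\]
Bochner's formula gives $\|\nabla^2\bar f\|^2\le(1+K)\mf S(f)$, and the first bound follows. For the second, $\ip{\mc Af}{\mc Lf}=-\ip{\mc L_a\mc Af_F}{f_F}$, and $\mc L_a\mc A$ is a contraction by \cite[Lemma~1]{FLL}.
\end{proof}

\subsection*{The low-friction limit}
For the rest of this section $U=W$ and $|e|=1$. Apply Lemma~\ref{lem:A} to $\phi_e$ and use the Poincar\'e inequality on the torus. This gives
\begin{equation}\label{eq:phi}
 \|\phi_e\|\le C(1+\|\nabla_v\phi_e\|),\qquad 0<\gamma\le1 .
\end{equation}
Also $e\cdot D_\gamma e=\gamma\|\nabla_v\phi_e\|^2$, and whenever $f,\nabla_vf,\mc L_af\in L^2$,
\begin{equation}\label{eq:test}
 \ip{e\cdot v}{f}=\gamma\ip{\nabla_v\phi_e}{\nabla_vf}+\ip{\phi_e}{\mc L_af}.
\end{equation}

\begin{lemma}\label{lem:limit}
We have $\mc I(W)\subset H^1(\mu_W)$. The limit $D_*$ exists, satisfies $D_*\le\gamma D_\gamma\le\Id$, and is given by
\begin{equation}\label{eq:var}
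 e\cdot D_*e=\sup\bigl\{\ip{e\cdot v}{f}^2:\ f\in\mc I(W),\ \|\nabla_vf\|\le1\bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $(x_t,v_t)$ be the Hamiltonian flow, which preserves $\mu_W$. Differentiate $f=f(x_t,v_t)$ in $v$, in the sense of distributions. For a small fixed $t>0$ the matrix $\partial_vx_t=t(\Id+O(t^2))$ is uniformly invertible and $\partial_vv_t$ is bounded. Hence $\|\nabla_xf\|\le C\|\nabla_vf\|$.

Put $u_\gamma=\gamma\phi_e$. Then
\[
 \gamma\,e\cdot D_\gamma e=\|\nabla_vu_\gamma\|^2=\ip{e\cdot v}{u_\gamma}=\int e\cdot\nabla_vu_\gamma\ud\mu_W\le\|\nabla_vu_\gamma\| .
\]
So $\gamma D_\gamma\le\Id$, and $u_\gamma$ is bounded in $L^2$ as $\gamma\to0$ by \eqref{eq:phi}. Since $\mc L_au_\gamma=-\gamma(e\cdot v+\mc L_su_\gamma)$, every weak limit $u$ belongs to $\mc I(W)$. For $f\in\mc I(W)$, \eqref{eq:test} gives
\[
 \ip{e\cdot v}{f}=\ip{\nabla_vu_\gamma}{\nabla_vf}=\ip{\nabla_vu}{\nabla_vf}.
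\]
The supremum in \eqref{eq:var} therefore equals $\|\nabla_vu\|^2=\ip{e\cdot v}{u}$, which is the limit of $\gamma\,e\cdot D_\gamma e$ along the subsequence. The same identity bounds the supremum by $\|\nabla_vu_\gamma\|^2$ for every $\gamma$.
\end{proof}

\subsection*{An almost conserved momentum}
For small $a>0$, restrict the surface measure of the unit sphere to the vectors $\omega$ with $|l\cdot\omega|\ge a|l|^{-d}$ for all $l\in\ZZ^d\setminus\{0\}$. Let $\mc D_a$ be the support of this restriction. It is closed and symmetric, and the measure of its complement tends to zero with $a$. We use the following result of P\"oschel \cite{Pos}.

\begin{kam}
Fix $a$ and $0<r_1<r_2$, and let $\Omega=\{r_1/2<|I|<2r_2\}$. Every $W$ in a neighborhood of $0$ in $C^\infty(\TT^d)$ has a KAM chart on $\TT^d\times\Omega$ with
\[
 \mc C=\bigl\{I:\ r_1\le|\omega(I)|\le r_2,\ \omega(I)/|\omega(I)|\in\mc D_a\bigr\}.
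\]
As $W\to0$, $\Phi\to\mathrm{id}$ in $C^1$ and $E\to\frac12|I|^2$ in $C^2$.
\end{kam}

For arbitrary $W$, apply this to $\lambda^{-2}W$ with $\lambda$ large and multiply velocities by $\lambda$. This gives a KAM chart for $W$ at high energy. Through $\Phi^{-1}$ we regard $I$ and $\omega$ as functions of $(x,v)$.

\begin{lemma}\label{lem:Xi}
Let $\sigma>0$, or let $\sigma=0$ and $d=2$. For each $\eta\in(0,1]$ there is a Lipschitz map $\Xi:\TT^d\times\RR^d\to\RR^d$, supported in $\{|v|\le C\}$, with
\[
 \int v\otimes\Xi\ud\mu_W=\Id,\qquad|\Xi|\le C,\qquad|\nabla\Xi|\le C\eta^{-\sigma/2},\qquad|\mc L_a\Xi|\le\eta .
\]
Here $C$ is independent of $\eta$. If $d=2$, one can take $\mc L_a\Xi=0$.
\end{lemma}

\begin{proof}
Let $\chi_r(I)\in[0,1]$ be smooth, equal to one on $\mc C$ and supported within distance $r$ of $\mc C$, with $|\nabla\chi_r|\le C/r$. By the infinite-order vanishing, $|\mc L_a(\chi_r\omega)|\le C_jr^j$ for all $j$. The mean of $v=\dot x$ on an invariant torus is $\omega$. Hence, as $r\to0$, the matrix $\int v\otimes\chi_r\omega\ud\mu_W$ converges to the integral of $\omega\otimes\omega$ over the KAM set, which is positive definite. Take $r=c\,\eta^{\sigma/2}$ with $c$ small, and normalize by a constant matrix.

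Now let $d=2$ and identify directions with angles. Let $g_a:\TT\to\RR^2$ be the function of mean zero with $g_a'=\mathbf 1_{\mc D_a}\,(-\sin,\cos)$; it exists because $\mc D_a$ is symmetric. Take $\chi\ge0$ smooth, nonzero and compactly supported in $(r_1^2/2,r_2^2/2)$. For small $W$ set
\begin{equation}\label{eq:stair}
 \Xi^0=\chi(H)\,g_a(\arg\omega).
\end{equation}
An orbit with $\chi(H)\ne0$ stays in $\{r_1<|\omega|<r_2\}$. If $\arg\omega$ ever lies in $\mc D_a$, the orbit is on an invariant torus. Otherwise $\arg\omega$ stays in one component of the complement of $\mc D_a$, where $g_a$ is constant. Thus $\Xi^0$ is a Lipschitz first integral. After rescaling, the construction applies to every $W$. For small $a$ and large $\lambda$, the vector $g_a(\arg\omega)$ is uniformly close to $v/|v|$. The measure $\chi(H)\mu_W$ is rotation invariant in $v$, so $\int v\otimes\Xi^0\ud\mu_W$ is invertible, and we normalize as before.
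\end{proof}

\section{Proofs of Theorems \ref{thm:mob} and \ref{thm:acc}}

This section takes Theorem~\ref{thm:nonint} for granted. It is used only for Theorem~\ref{thm:mob}(iii).

\subsection*{Proof of Theorem \ref{thm:mob}}
The opening assertion is Lemma~\ref{lem:limit}. For (i), insert $f=e\cdot\Xi$ in \eqref{eq:test}, with $\eta=c_1\gamma$. By \eqref{eq:phi},
\[
 1\le C\gamma\,\eta^{-\sigma/2}\|\nabla_v\phi_e\|+C\eta\,(1+\|\nabla_v\phi_e\|).
\]
For small $c_1$ this yields $\gamma\,e\cdot D_\gamma e=\gamma^2\|\nabla_v\phi_e\|^2\ge c\gamma^\sigma$.

For (ii), positivity follows from \eqref{eq:var} with $f$ proportional to $e\cdot\Xi$. Let $W\to0$ and then $a\to0$ in \eqref{eq:stair}. Since $g_a\to(\cos,\sin)$ in $H^1$, the first integral $\Xi^0$ converges in $H^1$ to $\chi(|v|^2/2)\,v/|v|$. Such functions approximate $v$ in $H^1(\kappa)$. Hence \eqref{eq:var} gives $\liminf_{W\to0}e\cdot D_*e\ge1$.

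For (iii), the field $|v|^2e-(e\cdot v)v$ is orthogonal to $v$ and has divergence $-(d-1)\,e\cdot v$. Therefore
\[
 (d-1)\ip{e\cdot v}{f}=\int\bigl(|v|^2e-(e\cdot v)v\bigr)\cdot\nabla_vf\ud\mu_W .
\]
If $W\in\mc G$ and $f\in\mc I(W)$, then $\nabla_vf$ is parallel to $v$ almost everywhere on a KAM set $\mc T$, by Theorem~\ref{thm:nonint}. The integrand vanishes there, so
\[
 e\cdot D_*(W)e\le\frac1{(d-1)^2}\int_{\mc T^c}|v|^4\ud\mu_W .
\]
By the KAM theorem, the right side is arbitrarily small for $W$ near $0$, once $a$ and $r_1$ are small and $r_2$ is large. \qed

\subsection*{Proof of Theorem \ref{thm:acc}}
We use two correctors. The first is $\mc A$, and it controls oscillations in $x$ on the scale of the period. The second is the zero-shift corrector of \cite{FLL} for the convex part, with $v$ replaced by $\Xi$.

Let $f=e^{t\mc L}f_0$ with $f_0\in D(\mc L)$ of mean zero. By Lemma~\ref{lem:A}, for small $c_1>0$ the functional $\mf L_1=\frac12\|f\|^2-c_1\gamma\ip{\mc Af}{f}$ satisfies
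\begin{equation}\label{eq:L1}
 \frac{\mathrm d}{\mathrm dt}\mf L_1\le-c\gamma\,\mf R^2,\qquad \mf R^2:=\|\nabla_vf\|^2+\|f-\bar f\|^2+\|\nabla\bar f\|^2 .
\end{equation}
Write $V_\ell=V(\cdot/\ell)$ and $\nu\propto e^{-V_\ell}$. The position marginal of $\mu$ is $w\nu$, where $w\asymp1$ is a constant multiple of $e^{-W}$. Let $h=h[f]$ solve $-\Delta h+\nabla V_\ell\cdot\nabla h=w\,\Pi_vf$ in $L^2(\nu)$. The Poincar\'e inequality, Bochner's formula and the elementary inequality $\int|\nabla V_\ell|^2g^2\ud\nu\le\int(4|\nabla g|^2+2g^2\Delta V_\ell)\ud\nu$ give
\begin{equation}\label{eq:h}
 \ell^{-1}\|\nabla h\|+\|\nabla^2h\|+\bigl\||\nabla V_\ell|\,\nabla h\bigr\|\le C\|f\| .
\end{equation}
Take $\Xi$ from Lemma~\ref{lem:Xi} with $\eta=\gamma$, and define
\[
 \psi=\Xi\cdot\nabla h,\qquad \mf B=\ip{f}{\psi},\qquad \Gamma=\gamma^{-\sigma/2}(1+\gamma\ell).
\]
By \eqref{eq:h}, $|\mf B|\le C\ell\|f\|^2$ and $\|\mc L_a\psi\|+\gamma\|\nabla_v\psi\|\le C\Gamma\|f\|$. Splitting $f=\bar f+(f-\bar f)$ in the transport term, we obtain
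\[
 \ip{\mc Lf}{\psi}=\int\nabla\bar f\cdot\mf a\nabla h\ud\nu+O(\Gamma\,\mf R\,\|f\|),\qquad \mf a(x)=w(x)\int v\otimes\Xi\ud\kappa .
\]
The matrix $\mf a$ is periodic and bounded. Its mean is $\bar w\,\Id$, where $\bar w$ is the mean of $w$ over $\TT^d$. The divergences of its columns are the components of $w\int(v\cdot\nabla_x-\nabla W\cdot\nabla_v)\Xi\ud\kappa$, and so are $O(\gamma)$. The kernel of $\nabla\Delta^{-1}$ on $\TT^d$ is integrable, so the Hodge decomposition of the columns reads
\[
 \mf a_{ij}-\bar w\,\delta_{ij}=\sum_k\partial_k\mf s_{ikj}+O(\gamma),\qquad \mf s_{ikj}=-\mf s_{kij}=O(1).
\]
Integrate by parts in $x_k$. The second derivatives of $\bar f$ cancel by antisymmetry. By \eqref{eq:h}, replacing $\mf a$ with $\bar w\,\Id$ thus costs $O(\Gamma\,\mf R\,\|f\|)$. Finally, $\int\nabla\bar f\cdot\nabla h\ud\nu=\ip{\bar f}{f}\ge\|f\|^2-\mf R\|f\|$.

The remaining term in the derivative of $\mf B$ is $\ip{f}{\Xi\cdot\nabla h[\mc Lf]}$. For functions $g(x)$ we have $\int\nabla h[\mc Lf]\cdot\nabla g\ud\nu=-\ip{f}{v\cdot\nabla g}$, so $\|\nabla h[\mc Lf]\|\le C\,\mf R$. Altogether,
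\[
 \frac{\mathrm d}{\mathrm dt}\mf B\ge c\|f\|^2-C\,\Gamma^2\mf R^2 .
\]
Set $\mf L=\mf L_1-c_2\gamma\Gamma^{-2}\mf B$. Since $\gamma\ell\,\Gamma^{-2}\le1$, we have $\frac14\|f\|^2\le\mf L\le\|f\|^2$ for small $c_1,c_2$. By \eqref{eq:L1}, $\frac{\mathrm d}{\mathrm dt}\mf L\le-c\gamma\Gamma^{-2}\mf L$. As $m\asymp\ell^{-2}$, this is the lower bound in \eqref{eq:acc}.

For the upper bounds, let $\gamma>0$ be arbitrary. Integrating the decay estimate in time gives $\Lambda\le2\|\mc Lf\|/\operatorname{Var}_\mu(f)^{1/2}$ for nonconstant $f\in D(\mc L)$. The choice $f=\frac12|v|^2+U_\ell$ yields $\Lambda\le4\gamma$.

Next take $f=e\cdot x+\phi_e$, with $\phi_e$ the periodic function in \eqref{eq:D}. Then $\mc Lf=-\nabla V_\ell\cdot\nabla_v\phi_e$. Summing over periods gives $\|\mc Lf\|^2\le C\ell^{-2}\gamma^{-1}e\cdot D_\gamma e$. Conditioning on $v$ and on $x$ modulo $2\pi\ZZ^d$ gives $\operatorname{Var}_\mu(f)\ge c\ell^2$. Hence
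\[
 \Lambda\le C\min\Bigl\{\gamma,\ \frac m\gamma\,\|\gamma D_\gamma\|^{1/2}\Bigr\}\le C\sqrt m\,\|\gamma D_\gamma\|^{1/4}.
\]
Since $\gamma D_\gamma\le\Id$, the first inequality completes \eqref{eq:acc}. It also shows that $\Lambda=O(m^{3/4})$ for $\gamma\ge m^{1/4}$. For smaller $\gamma$, the second inequality gives \eqref{eq:accup}. \qed

\section{Proof of Theorem \ref{thm:nonint}}

A Baire argument shows that the first integrals of a generic potential persist, in $H^1$, under small perturbations. We then construct a perturbation that forces first integrals to be nearly constant along a resonance of high order near a typical KAM torus, at each fixed energy. For $d\ge3$ these two facts are incompatible unless $\mathrm df\wedge\mathrm dH=0$.

\subsection*{Persistence of first integrals}

\begin{lemma}\label{lem:baire}
There is a residual set $\mc G\subset C^\infty(\TT^d)$ with the following property. If $W\in\mc G$, $f\in\mc I(W)$ and $W_j\to W$, then there are $f_j\in\mc I(W_j)$ with $f_j\to f$ in $H^1(\mu_0)$.
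\end{lemma}

\begin{proof}
Let $\mc E(W)=\{\nabla f:f\in\mc I(W)\}$, a subspace of $L^2(\mu_0;\RR^{2d})$. If $W_j\to W$, then weak limits of elements of $\mc E(W_j)$ lie in $\mc E(W)$. Indeed, the Poincar\'e inequality bounds the centered functions in $H^1$, and the transport equation passes to the limit. Thus $\mc E(W)$ is closed, and its orthogonal projection $\mf P_W$ makes $W\mapsto\|\mf P_W\varphi\|$ upper semicontinuous for each $\varphi$.

Let $\mc G$ be the set of common continuity points of these functions, as $\varphi$ runs through a countable dense set. It is residual. For $W\in\mc G$ and such a $\varphi$, every weak limit $\psi$ of $\mf P_{W_j}\varphi$ lies in $\mc E(W)$ and satisfies $\ip{\psi}{\varphi}=\|\mf P_W\varphi\|^2\ge\|\psi\|^2$. So $\psi=\mf P_W\varphi$, and the convergence is strong. Hence $\mf P_{W_j}\to\mf P_W$ strongly. Apply this to $\nabla f$.
\end{proof}

\subsection*{Choice of the perturbation and of the resonance}
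Fix $W\in\mc G$, $f\in\mc I(W)$ and a KAM chart. Put $g=f\circ\Phi$ and $Q=\nabla^2E$. Let $\Theta(\cdot,I)$ be the inverse of $X(\cdot,I)$, and $M(I)=\partial_x\Theta(0,I)$.

For almost every $I\in\mc C$ the flow on the torus is ergodic. So $g-\bar g$ vanishes almost everywhere on $\TT^d\times\mc C$, where $\bar g$ is the mean of $g$ in $\theta$. Its gradient then vanishes almost everywhere there too. Thus $\nabla_\theta g=0$ and $\nabla_Ig=a(I)$ on $\TT^d\times\mc C$, for some function $a$. Suppose, for a contradiction, that $a\wedge\omega\ne0$ on a set of positive measure. By Lusin's theorem we may take this set compact, with $a$ continuous on it. Let $I_*$ be one of its density points.

Since $Q>0$, we have $\RR^d=\RR\omega\oplus Q(\omega^\perp)$. Because $d\ge3$, there is a unit vector $z\perp\omega(I_*)$ with $a\notin\operatorname{span}(\omega,Qz)$ at $I_*$. Choose an even real $\varphi\in C_c^\infty(\RR^d)$ that equals one near $\pm M(I_*)^Tz$ and is supported close to these two points. By continuity, there are $c_0,\varrho>0$ and a compact set $\mc K\subset\mc C$ of positive measure near $I_*$, on which $a$ is continuous, such that
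\begin{equation}\label{eq:choice}
\begin{gathered}
 \operatorname{dist}\bigl(a,\operatorname{span}(\omega,Qz')\bigr)\ge c_0,\qquad|Qz'|\ge2\varrho,\qquad|z\cdot\omega|\le\tfrac14\varrho|\omega|,\\
 \varphi(jM^Tz')=\mathbf 1_{\{|j|=1\}}\quad(j\in\ZZ),
\end{gathered}
\end{equation}
for all $I\in\mc K$ and $|z'-z|\le\varrho$.

For a large integer $N$ let $\rho=RN^{-d}$, with $R$ to be fixed. For $I\in\mc K$ consider the image $\Gamma_{N,I}$ of $\ZZ^d$ under
\[
 l\longmapsto\frac{l^\perp}{N}+\frac{l\cdot\omega}{N\rho}\,\frac{\omega}{|\omega|},
\]
where $l^\perp$ is the projection of $l$ on $\omega(I)^\perp$. This lattice has covolume $|\omega|/R$. For large $N$, the set of $I\in\mc K$ for which it has a nonzero vector shorter than $t$ has measure at most
\[
 C\sum_{0<|l|\le2tN}\frac{tN\rho}{|l|}\le Ct^dR .
\]
Take $t=c_1R^{-1/d}$, with $c_1$ so small that this is less than $|\mc K|/3$. Call the remaining $I$ \emph{regular}. For regular $I$ the lattices $R^{1/d}\Gamma_{N,I}$ lie in a compact family independent of $R$ and $N$, by Mahler's criterion. Primitive integer vectors have positive asymptotic density in the dilates of any ball. We can therefore fix $R$ so large that $\Gamma_{N,I}$ has a primitive vector within $\varrho/4$ of $z$ whenever $I$ is regular.

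Let $\eta>0$ be small, depending only on $c_0$ and $d$. By Lemma~\ref{lem:baire} there is an integer $r\ge1$ such that every smooth potential sufficiently $C^r$-close to $W$ has a first integral $f'$ with $\|f'\circ\Phi-g\|_{H^1}^2\le\eta|\mc K|$ on a fixed neighborhood of $\TT^d\times\mc K$. Let $b(x)=\beta(|x|^2)$, where $\beta$ is smooth and nonincreasing, $\beta(0)=1$, and $\beta=0$ on $[1,\infty)$. Define
\begin{equation}\label{eq:WN}
\begin{gathered}
 W_N=W+\eps P_N+\eps^s\,b(x/\eps),\qquad P_N(x)=-\sum_{l\in\ZZ^d}\varphi(l/N)\,e^{il\cdot x},\\
 \eps=N^{-100d^2-r},\qquad s=r+4,
\end{gathered}\end{equation}
where the bump is periodized. The term $\eps P_N$ will create a pendulum at the resonance, and the bump will split its separatrix. Since $W_N\to W$ in $C^r$, we obtain first integrals $f_N\in\mc I(W_N)$ as above. Write $g_N=f_N\circ\Phi$.

By Fubini's theorem and the continuity of translations in $L^2$, the mean over $I\in\mc K$ of
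\begin{equation}\label{eq:good}
 \frac1{|B_1|}\int_{B_1}\int_{\TT^d}\bigl|\nabla_Ig_N(\theta,I+\rho\zeta)-a(I)\bigr|^2\ud\theta\ud\zeta
\end{equation}
is at most $3\eta$ for large $N$. So there is a regular $I_N$ at which \eqref{eq:good} is at most $9\eta$. Let $k=k_N\in\ZZ^d$ correspond to the primitive vector of $\Gamma_{N,I_N}$ found above.

Pass to a subsequence along which $I_N$, the lattices and these vectors converge. Denote the limits of $a,\omega,Q$ at $I_N$ by $a_\infty,\omega_\infty,Q_\infty$, and put $z'=\lim k/N$. Then $|z'-z|\le\varrho$ and $z'\perp\omega_\infty$. Consider the rescaled divisors
\begin{equation}\label{eq:div}
 \mf d_l(\zeta)=\frac{l\cdot\omega(I_N+\rho\zeta)}{N\rho}=\frac{l\cdot\omega(I_N)}{N\rho}+Q(I_N)\frac lN\cdot\zeta+O(\rho),\qquad|l|=O(N),\quad\zeta\in B_1 .
\end{equation}
The zero set of $\mf d_k$ converges to a hyperplane $\mc P$ with normal $Q_\infty z'$. By \eqref{eq:choice}, $\mc P$ meets $B_{1/2}$.

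Put $q=k\cdot(\theta-\Theta(0,I_N))\in\TT$, and let $\langle\cdot\rangle$ be the mean over those $\theta$ with $-1<q<-\frac12$. Define
\[
 F_N(\zeta)=\rho^{-1}\langle g_N\rangle(I_N+\rho\zeta)-c_N,
\]
where $c_N$ makes the mean over $B_1$ zero. By \eqref{eq:good}, a further subsequence converges weakly in $H^1(B_1)$ to a function $F$ with
\begin{equation}\label{eq:Flin}
 \int_{B_1}|\nabla F-a_\infty|^2\le C_d\,\eta .
\end{equation}

\begin{prop}\label{prop:drift}
Away from finitely many hyperplanes of $\mc P$, the trace of $F$ on $\mc P\cap B_1$ is locally a function of $\omega_\infty\cdot\zeta$.
\end{prop}

\subsection*{Proof of Theorem \ref{thm:nonint} from Proposition \ref{prop:drift}}
The trace of $F$ belongs to $H^{1/2}(\mc P\cap B_1)$. The level sets of $\omega_\infty\cdot\zeta$ in $\mc P\cap B_1$ are balls of dimension $d-2$. On almost every one of them the trace is in $H^{1/2}$ and is constant on the cells of a finite hyperplane arrangement. A jump across a flat interface has infinite $H^{1/2}$ norm. Thus the trace is a function of $\omega_\infty\cdot\zeta$ on all of $\mc P\cap B_1$.

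By \eqref{eq:choice} there is a unit vector $e$, orthogonal to $\omega_\infty$ and $Q_\infty z'$, with $e\cdot a_\infty\ge c_0$. Reflection in $e^\perp$ preserves $\mc P\cap B_1$ and the trace of $F$. On the other hand, by \eqref{eq:Flin} and the trace inequality, this trace is within $C_d\sqrt\eta$ of $a_\infty\cdot\zeta$ in $L^2(\mc P\cap B_1)$. Hence $c_0\le C_d\sqrt\eta$, which is false for small $\eta$. So $a\wedge\omega=0$ almost everywhere on $\mc C$. \qed

\subsection*{Proof of Proposition \ref{prop:drift}}
We use a layer width $\delta=\eps^A$ and a normal form of accuracy $\eps^n$. The notation $x\lesssim y$ means $x\le\eps^{-C}y$ for large $N$, where the exponent $C$ depends only on $d$ and $s$. The symbol $c_d$ denotes a positive exponent depending only on $d$. We first choose $A$ so large that each of the finitely many bounds $x\lesssim\delta^{c_d/2}$ below implies $x\le\eps$. We choose $n$ afterwards, in Step~2. Multiplicative constants, and the threshold for $N$, may depend on all of these choices.

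\smallskip
\emph{Step 1: resonant normal form.}
On $\TT^d\times B(I_N,\rho)$ we have $H_W\circ\Phi=E+O(N^{-\infty})$ with all derivatives, because $I_N\in\mc C$. The Fourier coefficients of $P_N\circ X$ are
\[
 c_l(I)=(2\pi)^{-d}\int_{\TT^d}P_N(x)\,e^{-il\cdot\Theta(x,I)}\,|\det\partial_x\Theta|\ud x .
\]
By nonstationary phase, they and their derivatives are $O(|l|^{-\infty})$ for $|l|>C_0N$, with a suitable constant $C_0$. We discard these modes. By Poisson summation, $-(2\pi)^{-d}P_N$ is the periodization of $N^d\check\varphi(Nx)$, where $\check\varphi$ is the inverse Fourier transform of $\varphi$. Expanding $\Theta$ at $x=0$ gives, for $|l|\le C_0N$,
\[
 c_l(I)=-e^{-il\cdot\Theta(0,I)}\bigl(|\det M|\,\varphi(M^Tl/N)+O(N^{-1})\bigr),\qquad\nabla^jc_l=O(N^j).
\]
Since $N\rho\to0$, \eqref{eq:choice} shows that the sum of the modes $l\in\ZZ k$ converges to $-\lambda_0\cos q$, with $\lambda_0>0$. The convergence is in $C^\infty$ in the variables $(q,\zeta)$, where $I=I_N+\rho\zeta$.

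Among the $l$ with $|l|\le2nC_0N$, those for which $|\mf d_l|\le1$ somewhere on $B_1$ correspond to lattice points in a bounded set. Their limits form a finite subset of the limit lattice. By \eqref{eq:div}, the limit of $\mf d_l$ is an affine function that depends linearly and injectively on the limit point. As $k$ is primitive, this function vanishes identically on $\mc P$ only if $l\in\ZZ k$. Remove from $\mc P$ the zero sets of the other limit functions. Every remaining point of $\mc P\cap B_1$ is the center of a ball $B'\subset B_1$ on which, for large $N$,
\[
 |\mf d_l|\ge c>0\qquad\text{for all }l\notin\ZZ k,\ |l|\le2nC_0N .
\]
We work on this ball, and we shrink it finitely many times without comment.

Eliminate the modes $l\notin\ZZ k$ up to order $\eps^{2n}$ by the time-one map $\Psi$ of a Hamiltonian $\sum_{j\le2n}\eps^j\chi_j$. Here $\chi_j$ is a trigonometric polynomial in $\theta$ of degree at most $jC_0N$ that solves the usual homological equation. To estimate it, use norms in which each derivative is multiplied by $N^{-d}$. The perturbation $P_N\circ X$ is $O(N^d)$. A Poisson bracket costs $O(N^{2d})$, and so does solving a homological equation. Inductively $\chi_j=O(N^{5dj-2d})$, so the Lie series has the effective small parameter $\eps N^{5d}\le\eps^{0.95}$. Taylor's formula gives, in unscaled norms,
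\begin{equation}\label{eq:nf}
\begin{gathered}
 \Psi=\mathrm{id}+O_{C^4}(\eps^{0.9}),\qquad\widetilde H:=H_{W_N}\circ\Phi\circ\Psi=Z+B+O_{C^3}(\eps^n),\\
 Z=E(I)+\eps\,\mc V_N(q,\zeta),\qquad B=\eps^s\,b(\widetilde X/\eps),\qquad\widetilde X=X\circ\Psi,
\end{gathered}
\end{equation}
where $\mc V_N\to-\lambda_0\cos q$ in $C^\infty$. The function $\widetilde g=g_N\circ\Psi$ is a first integral of $\widetilde H$ and is bounded in $H^1$.

Let $\hat k=k/|k|$. For $J\in k^\perp$ define $p_*(J)$ locally by $k\cdot\omega(J+p_*\hat k)=0$, and write
\[
 I=J+\bigl(p_*(J)+\sqrt\eps\,y\bigr)\hat k .
\]
Here $J$ ranges over a ball $\mc J\subset k^\perp$ of radius comparable to $\rho$, and $y$ is bounded. For fixed $J$, the function $Z$ has a saddle point near $(q,y)=(\pi,0)$. Let $Z_*(J)$ be its value there. Then
\[
 h:=\eps^{-1}\bigl(Z-Z_*(J)\bigr)\longrightarrow\tfrac12\lambda_1y^2-\lambda_0(1+\cos q),\qquad\lambda_1>0,
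\]
with all derivatives in $(q,y,J/\rho)$. The flow of $Z$ conserves $J$ and $h$. In the time $|k|\sqrt\eps\,t$, the pair $(q,y)$ follows the Hamiltonian $h$.

The function $Z_*$ is $C^2$-close to the uniformly convex function $E(J+p_*(J)\hat k)$. Thus $\varpi:=\nabla Z_*$ is uniformly bi-Lipschitz, and $\varpi\to\omega_\infty$. At the saddle, $\nabla_IZ=\varpi$.

\smallskip
\emph{Step 2: passage near the saddle.}
Let $\theta_c(I)$ be the zero of $\widetilde X(\cdot,I)$. Choose $C_1\ge2$ such that $B$ is supported in $\{|\theta-\theta_c(I)|\le C_1\eps/2\}$. Let $\TT_k=\{\vartheta\in\TT^d:k\cdot\vartheta=0\}$, and consider the sections
\[
 \Sigma^\pm=\bigl\{\theta=\theta_c(I)\pm C_1\eps\hat k+\vartheta:\ \vartheta\in\TT_k,\ J\in\mc J,\ |h|<\lambda_0,\ y>0\bigr\},
\]
with coordinates $(\vartheta,J,h)$. They lie at $q=o(1)$, on either side of the bump. The flow crosses them with normal speed comparable to $\sqrt\eps$. Using a flow box, we see that $\widetilde g$ restricts to functions $g^\pm$ with $\|g^\pm\|_{H^1(\Sigma^\pm)}\lesssim1$.

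For $h>0$, the flow of $Z$ carries $\Sigma^+$ past the saddle to $\Sigma^-$ without meeting the bump. The passage map has the form $T_0(\vartheta,J,h)=(\vartheta+\alpha(J,h),J,h)$. Up to endpoint terms that are smooth in $h$, the shift $\alpha$ is the time integral of the component of $\nabla_IZ$ in $k^\perp$. We claim that
\begin{equation}\label{eq:shear}
 |k|\sqrt\eps\;\partial_h\alpha=-\frac{c(J)}{h}\,\varpi(J)+O(|\log h|)\quad\text{as }h\downarrow0,\qquad c(J)\asymp1 .
\end{equation}
Only a neighborhood of the saddle contributes unbounded terms. There the Morse lemma gives uniformly smooth coordinates with $h=\mf u\mf v$, and the rescaled time element is $j(\mf u,\mf v)\ud\mf u/\mf u$ with $j\asymp1$. For smooth $G$, write $G=G(\mf u,0)+G(0,\mf v)-G(0,0)+\mf u\mf v\,G_1$. Differentiating term by term, we find, for fixed small $c>0$,
\[
 \frac{\mathrm d}{\mathrm dh}\int_{h/c}^{c}G(\mf u,h/\mf u)\,\frac{\mathrm d\mf u}{\mf u}=-\frac{G(0,0)}h+O(|\log h|).
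\]
Applying this with $G=j\,\nabla_IZ$ proves \eqref{eq:shear}.

For $\delta/2<h<5\delta$, the passage takes time at most $C(|k|\sqrt\eps)^{-1}|\log\delta|$. In the norm $|k||\mathrm d\theta|+\eps^{-1/2}|\mathrm dI|$, the vector field of $Z$ has Lipschitz constant at most $C|k|\sqrt\eps$. For large $N$, both constants depend only on $\lambda_0$ and $Q_\infty$. Apply Gronwall's lemma to the flow and to its linearization. The passage map $T$ of $\widetilde H$ then differs from $T_0$ in $C^1$ by $O(\eps^n(\eps\delta)^{-C})$, with an exponent $C$ independent of $n$. The same holds for the inverse maps. Fix $n$ so large that these errors are less than $\delta^2$ and the Jacobian determinants lie in $[\frac12,2]$.

Put $Y=\varpi(J)\cdot\nabla_\vartheta$ and $\mc S^\pm=\Sigma^\pm\cap\{\delta<h<4\delta\}$. Differentiate the identity $g^+=g^-\circ T$ in $h$. By \eqref{eq:shear},
\[
 |Yg^-|\circ T\le C\delta|\log\delta|\,\bigl(|\nabla g^+|+|\nabla g^-|\circ T\bigr).
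\]
The same argument applies to $T^{-1}$. Therefore
\begin{equation}\label{eq:Y}
 \|Yg^\pm\|_{L^2(\mc S^\pm)}^2\lesssim\delta^2 .
\end{equation}

\smallskip
\emph{Step 3: the angles drop out near the separatrix.}
We show that there are functions $F^\pm(J)$ with
\begin{equation}\label{eq:Fpm}
 \|g^\pm-F^\pm\|_{L^2(\mc S^\pm)}^2\lesssim\delta^{1+c_d},\qquad\operatorname{Lip}F^\pm\lesssim\delta^{-1/2}.
\end{equation}
Let $g_0$ be the trace of $g^\pm$ on $\{h=0\}$. Then $\|g^\pm-g_0\|^2_{L^2(\mc S^\pm)}\lesssim\delta^2$, and $\|g_0\|_{H^{1/2}}+\|g_0\|_{L^p}\lesssim1$ for some $p=p(d)>2$.

Expand $g_0$ in a Fourier series on $\TT_k$. The nonzero frequencies $l$ have length at least $1/|k|$, and at most $C(NL)^d$ of them have length at most $L:=\delta^{-1/(8d)}$. We split the nonconstant part of $g_0$ into three pieces.
\begin{itemize}
\item The modes with $|l|>L$ contribute $\lesssim L^{-1}$ to $\|g_0\|_{L^2}^2$.
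\item The set of $J$ with $|l\cdot\varpi(J)|<\delta^{1/4}$ for some $0<|l|\le L$ has measure $\lesssim\delta^{1/8}$, because $\varpi$ is bi-Lipschitz. By H\"older's inequality it contributes $\lesssim\delta^{(1-2/p)/8}$.
\item Off this set, compare $g_0$ with $g^\pm$ on $\mc S^\pm$ and use \eqref{eq:Y}. The modes with $0<|l|\le L$ contribute $\lesssim\delta^{-1}(\delta^2+\delta^{-1/2}\delta^2)\lesssim\delta^{1/2}$.
\end{itemize}
So the squared $L^2$ distance from $g_0$ to its mean over $\TT_k$ is $\lesssim\delta^{c_d}$. That mean has $H^{1/2}$ norm $\lesssim1$. Mollifying it at scale $\delta^{1/(4d)}$ gives \eqref{eq:Fpm}.

\smallskip
\emph{Step 4: passage through the bump.}
Fix $J_0\in\mc J$; all estimates will be uniform in $J_0$. Choose $I_0$ over $J_0$, with $y>0$, such that $h=0$ at $(\theta_c(I_0),I_0)$. Put
\[
 \omega_0=\omega(I_0),\qquad z_0=\eps^{-1/2}\bigl(\omega_0-\varpi(J_0)\bigr).
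\]
Then $z_0$ is bounded, and $\hat k\cdot z_0=\eps^{-1/2}\,\hat k\cdot\omega_0\asymp1$. Collect the first integrals of $Z$ into
\[
 w=(w_1,w_2,w')=\bigl(Z_*(J)-Z_*(J_0),\ \sqrt\eps\,h,\ J'\bigr),
\]
where $J'\in\RR^{d-2}$ is the component of $J-J_0$ orthogonal to $\varpi(J_0)$. For $|I-I_0|\le\eps$ we have
\[
 \nabla_Iw=\mf G+o(1),\qquad\nabla_\theta w=o(1),\qquad\nabla^2w=O(\eps^{-1/2}).
\]
The rows of $\mf G$ are $\omega_0$, $z_0$ and an orthonormal basis of $\{k,\varpi(J_0)\}^\perp$. So $\mf G$ is uniformly invertible, and it maps $\omega_0^\perp$ onto $\{0\}\times\RR^{d-1}$.

On the parts of $\Sigma^\pm$ within $O(\sqrt\eps)$ of $\theta_c(I_0)$, use the coordinates $(\xi,u)$ defined by
\[
 \theta=\theta_c(I_0)+\eps\xi+t\omega_0,\quad\xi\in\omega_0^\perp,\qquad u=\eps^{-s}w .
\]
For bounded $(\xi,u)$, the equations of the sections give $t=t^\pm(\xi,u)=O_{C^1}(\sqrt\eps)$ and $I=I_0+O_{C^1}(N\eps^{3/2})$. Let $S:\Sigma^-\to\Sigma^+$ be the short passage map of $\widetilde H$. We claim that, in $C^1$ on bounded sets,
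\begin{equation}\label{eq:lens}
 S(\xi,u)=\bigl(\xi,\ u-\mf G\nabla\mc M(\xi)\bigr)+o(1),\qquad\mc M(\xi)=\int_\RR b\bigl(\mf M(\xi+\tau\omega_0)\bigr)\ud\tau,
\end{equation}
where $\mf M=\partial_\theta\widetilde X(\theta_c(I_0),I_0)$.

Indeed, $\widetilde H=E+O_{C^3}(\eps^{0.9})$. Start the clock at time $t^-$. For times $t=O_{C^1}(\sqrt\eps)$ the orbit is
\[
 \theta(t)=\theta_c(I_0)+\eps\xi+t\omega_0+O_{C^1}(\eps^{1.4}),\qquad I(t)=I_0+O_{C^1}(\eps^{1.4}).
\]
By transversality the exit time is of this size, and this gives the first component of \eqref{eq:lens}.

For the second component, recall that $w$ commutes with $Z$. Up to the negligible remainder in \eqref{eq:nf},
\[
 \dot w=\nabla_\theta w\cdot\nabla_IB-\nabla_Iw\cdot\nabla_\theta B .
\]
The orbit has length $O(\sqrt\eps)$, so it meets the bump only at times $t=\eps\tau$ with $\tau$ bounded. At those times $\widetilde X/\eps=\mf M(\xi+\tau\omega_0)+o(1)$, and
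\[
 \eps^{1-s}\dot w=-\mf G\,\mf M^T(\nabla b)\bigl(\mf M(\xi+\tau\omega_0)\bigr)+o(1),
\]
both in $C^1$ with respect to $(\xi,u)$. Integrating in $\tau$ proves \eqref{eq:lens}.

We have $\mc M(\xi)=|\mf M\omega_0|^{-1}\int\beta(\mf q(\xi)+\tau^2)\ud\tau$, with $\mf q$ a positive definite quadratic form on $\omega_0^\perp$. Since $\int\beta'(\tau^2)\ud\tau<0$, the Hessian of $\mc M$ is uniformly negative definite on a fixed ball $\{|\xi|<3r_0\}\subset\omega_0^\perp$, with $r_0<\frac13$. Write $u^+$ for the second component of $S$. Two consequences of \eqref{eq:lens} follow.
\begin{enumerate}
\item[(a)] On $\{|\xi|<r_0,\ |u|<1\}$, the map $(\xi,u)\mapsto(u,u_2^+,u'^+)$ is a uniformly bi-Lipschitz change of variables. Its image contains a fixed neighborhood of the origin.
\item[(b)] For fixed $u$, $Y=-\eps^{-1/2}(z_1+o(1))\cdot\nabla_\xi$ has constant coefficients, where $z_1$ is the projection of $z_0$ on $\omega_0^\perp$ and $|z_1|\asymp1$. The derivative of $u_2^+$ along $-\sqrt\eps\,Y$ is $-z_1\cdot\nabla^2\mc M\,z_1+o(1)$. This is bounded below by a positive constant for $|\xi|<2r_0$.
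\end{enumerate}
The map $S^{-1}$ has the form \eqref{eq:lens} with the opposite sign, so (b) has a counterpart on $\Sigma^+$.

\smallskip
\emph{Step 5: a Hopf argument.}
For a small fixed $r_*>0$, let $\mc O\subset\Sigma^-$ be the set where
\[
 |\xi|<r_0,\qquad|u_1|,\,|u'|,\,|u'^+|<r_*,\qquad h,\,h\circ S\in(\delta,4\delta).
\]
By (b), each integral line of $Y$ meets $\mc O$ in a set of length $\lesssim\delta$. On each such line apply the one-dimensional Sobolev inequality to $g^--F^-$, noting that $YF^-=0$. By \eqref{eq:Y} and \eqref{eq:Fpm},
\[
 \int_{\mc O}|g^--F^-|^2\lesssim\delta\int_{\mc S^-}\bigl(|g^--F^-|^2+|Yg^-|^2\bigr)\lesssim\delta^{2+c_d}.
\]
The same bound holds for $g^+-F^+$ on $S(\mc O)$. Since $g^-=g^+\circ S$, we get
\[
 \int_{\mc O}|F^--F^+\circ S|^2\lesssim\delta^{2+c_d}.
\]

Regard $F^\pm$ as functions of $(u_1,u')$. The bump vanishes on both sections, so conservation of $\widetilde H$ shows that $w_1$ changes by $O(\delta)$ between $\mc O$ and $S(\mc O)$. By the Lipschitz bound in \eqref{eq:Fpm}, we may replace $u_1^+$ with $u_1$ at a pointwise cost $\lesssim\delta^{1/2}$.

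In the variables of (a), the set $\mc O$ is a product, and $u_2$ and $u_2^+$ each range over an interval of length $3\eps^{1/2-s}\delta$. Integrating out these two variables gives
\[
 \int_{|u_1|,|u'|,|u''|<r_*}\bigl|F^-(u_1,u')-F^+(u_1,u'')\bigr|^2\ud u_1\ud u'\ud u''\lesssim\delta^{c_d}.
\]
Now average in $u''$. On a ball of radius comparable to $\eps^s$ around $J_0$, the function $F^-$ lies within $L^2$ distance $\lesssim\delta^{c_d/2}$ of a function of $Z_*$.

Let $\mf A$ be an antisymmetric operator on $k^\perp$ of norm at most one. The field $\mf A\varpi$ is divergence free and tangent to the level sets of $Z_*$. Use a partition of unity at scale $\eps^s$, which costs only a power of $\eps$. We obtain
\begin{equation}\label{eq:weak}
 \Bigl|\int F^-\,\mf A\varpi\cdot\nabla\chi\ud J\Bigr|\le\eps\,\|\chi\|_{C^1},\qquad\chi\in C_c^1(\mc J).
\end{equation}

\smallskip
\emph{Step 6: identification with the trace of $F$.}
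Consider the points with $-1<q<-\frac12$, $y>0$ and $2\delta<h<3\delta$. They reach $\mc S^-$ in time $O(\eps^{-1/2})$ without meeting the bump, and $J$ changes by less than $\delta$ on the way. By \eqref{eq:Fpm} and Liouville's theorem, the mean of $|\widetilde g-F^-(J)|^2$ over these points is $\lesssim\delta^{c_d}$.

The points lie within $O(\sqrt\eps)$, in the direction $\hat k$, of the resonant surface $\{I=J+p_*(J)\hat k\}$. The $H^1$ bound on $\widetilde g$ therefore gives
\begin{equation}\label{eq:trace}
 \int_{\mc J}\bigl|\langle\widetilde g\rangle(J+p_*(J)\hat k)-F^-(J)\bigr|^2\ud J\le C\sqrt\eps .
\end{equation}
By \eqref{eq:nf}, $\|\widetilde g-g_N\|_{L^2}\le C\eps^{0.9}$, and both functions are bounded in $H^1$. The multiplicative trace inequality shows that \eqref{eq:trace} also holds with $g_N$ in place of $\widetilde g$.

Finally, rescale lengths and values by $\rho$. Since $\sqrt\eps=o(\rho^{d+1})$, the errors in \eqref{eq:weak} and \eqref{eq:trace} still tend to zero. The constant $c_N$ does not contribute to \eqref{eq:weak}. The rescaled resonant surfaces converge smoothly to $\mc P$, and the trace operator is compact. So the traces of $F_N$ on these surfaces converge in $L^2$ to the trace of $F$ on $\mc P$.

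Parametrize $\mc P$ by its projection on $(z')^\perp$. Since $\varpi\to\omega_\infty$, the limit of \eqref{eq:weak} says that the trace of $F$ is annihilated by $\mf A\omega_\infty\cdot\nabla$ for every antisymmetric $\mf A$ on $(z')^\perp$. These vectors span the orthogonal complement of $\omega_\infty$ in $(z')^\perp$. The projection preserves $\omega_\infty\cdot\zeta$, because $z'\perp\omega_\infty$. Hence the trace of $F$ is a function of $\omega_\infty\cdot\zeta$ near the center of $B'$. \qed

\end{document}
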